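# Density Ratio Estimation and Neyman–Pearson Classification with Unknown Missingness

Claude

*Autonomous unpublished manuscript*

## Abstract

We study density ratio estimation (DRE) when every coordinate is missing not at random, through mechanisms that are unknown and differ between the two samples. The coordinates may be arbitrarily dependent, and no missing value is ever queried. In this setting the distributions, the mechanisms and the coefficients of the ratio can all be unidentifiable.

We show that the ratio can nevertheless be learned. Suppose its logarithm is a sum of bounded-order interactions of bounded total weight, with weight at most $\tau$ on any one coordinate. Then $n$ records in dimension $d$ give error $O((\tau+\log d/n)^c)$. For $d\ge1/\tau$, the minimax error with unlimited data is of exact order $\tau$, and naive Bayes models are least favourable. Leaving the log-linear family is necessary: every estimator of fixed interaction order has error bounded away from zero at every sample size. We also obtain a Neyman–Pearson classifier that controls Type I error on complete test points using only incomplete training records.

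## 1 INTRODUCTION

DRE estimates the ratio of two densities from a sample of each. It underlies covariate shift correction (Sugiyama et al., 2008) and Neyman–Pearson (NP) classification, where one error rate must stay below a prescribed level (Tong, 2013). Givens, Liu and Reeve (2023) showed that both DRE and NP classification are biased when the two samples are missing not at random (MNAR) in different ways. Their procedure, M-KLIEP, corrects the bias by inverse probability weighting.

Their guarantees require known missingness functions, and their treatment of partly observed records requires independent coordinates. They close with three problems: allowing dependence, allowing a mechanism known only to lie in a class, and NP classification with partial missingness in both classes.

Dependence is now well understood when entries are missing completely at random. Goel, Kane and Klivans (2019) built unbiased estimates of exponential losses for Ising models. Choudhury et al. (2026) obtained minimax rates for logistic regression with an unknown covariate law, and Kou, Wang and Meka (2026) treated halfspaces. These methods invert the observation probabilities. Under MNAR those probabilities are in general not identifiable.

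Work on unknown MNAR mechanisms restores identification by restricting the covariate law. The closest result, by Li et al. (2022), identifies a self-censoring model under a completeness condition. Its estimators rely on complete records, which are exponentially rare in our setting. Other work assumes low rank (Sportisse, Boyer and Josse, 2020; Bhattacharya and Chatterjee, 2022). To our knowledge, no guarantee was available for two different unknown mechanisms and an unrestricted covariate law.

We address the three problems together, for signals spread over many coordinates. Our contributions are:

- We estimate the ratio at a polynomial rate with logarithmic dependence on dimension, up to a term that vanishes with the largest coordinate weight $\tau$ (Theorem 4). Nothing is assumed about the class-0 distribution.
- We show that the irreducible cost of not knowing the mechanisms is of order $\tau$ (Theorem 5).
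- We show that no estimator of fixed interaction order can achieve this, whatever its sample size (Theorem 6).
- We construct an NP classifier with high-probability Type I error control and nearly optimal power (Theorem 8).

For additive log-ratios we also allow coordinates of large weight, provided the two classes mask those coordinates in the same unknown way (Theorem 7). The results concern sample complexity. We do not claim that the estimators are computationally efficient.

## 2 UNKNOWN MISSINGNESS & DENSITY RATIO ESTIMATION

### 2.1 Motivation

Suppose patients and controls answer a long questionnaire and withhold answers for different reasons. A difference between the groups on one question may be real, or may reflect who chose to answer. If the questions are independent, the data cannot decide. If many questions reflect shared traits, a real difference also changes their joint behaviour in ways that masking each question separately cannot imitate. We recover this collective signal without modelling the traits.

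### 2.2 Missing Data Framework

For $\omega\in\{0,1\}$ let $Z^\omega\sim P_\omega$ take values in $[0,1]^d$. Given $Z^\omega$, the record $X^\omega$ is formed by replacing coordinate $j$ with $\varnothing$ with probability $\varphi_j^\omega(Z_j^\omega)$, independently over $j$. Put $\pi_j^\omega=1-\varphi_j^\omega$.

For $a:[0,1]\to\mathbb R$ let $\|a\|=\sup|a|+\operatorname{Lip}(a)$. This norm is submultiplicative. All we assume about the mechanisms is
$$1/\pi_j^\omega\in\mathcal W:=\{w:\ w\ge1,\ \|w\|\le K\}.$$
Note that $\|1/w\|\le K$ for $w\in\mathcal W$. The assumption covers logistic mechanisms with bounded coefficients. It also covers all mechanisms on a fixed finite alphabet whose observation probabilities are bounded below.

We observe $n$ copies of $X^1$ and three batches of $n$ copies of $X^0$, all independent. The third batch is used only for NP calibration.

### 2.3 Notations

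We write $\mathbb E_\omega$ for expectation in class $\omega$ and $\hat{\mathbb E}_\omega$ for a batch average.

A *term* is an expression $f=\theta\prod_{j\in S}a_j(z_j)$ with a designated *support* $S\subseteq[d]$. Its weight is $|f|=|\theta|\prod_{j\in S}\|a_j\|$. On an incomplete record it equals zero if any coordinate in $S$ is missing. The support of a product of terms is the union of their supports.

A *series* is a formal countable sum $F=\sum_if_i$ of terms with supports $S_i$. For $\lambda\ge1$, its size and its influences are
$$|F|_\lambda=\sum_i\lambda^{|S_i|}|f_i|,\qquad I_{j,\lambda}(F)=\sum_{i:\,j\in S_i}\lambda^{|S_i|}|f_i|.$$
For univariate functions $v=(v_1,\dots,v_d)$, put $v_S=\prod_{j\in S}v_j$ and
$$F^v=\sum_i v_{S_i}f_i.$$
Exponentials of series are defined by their power series.

### 2.4 The Density Ratio Model

Fix $k\ge1$, $B\ge1$ and $\tau\in(0,1]$. Let $\mathcal G$ consist of the series $g$ whose supports have at most $k$ elements and which satisfy
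$$|g|_1\le B,\qquad \max_j I_{j,1}(g)\le\tau .$$
We assume that $r^*=dP_1/dP_0=e^{g^*}$ for some $g^*\in\mathcal G$. The distribution $P_0$ is arbitrary. Let $\mathcal M$ denote the resulting set of distributions and mechanisms. The loss is measured on complete points:
$$\mathcal E(\hat r)=\mathbb E_0\big[(\log\hat r(Z)-\log r^*(Z))^2\big].$$

For example, take $r^*\propto\exp(\theta^\top z/\sqrt d)$ with $\|\theta\|_2\le R$. This is the usual log-linear model with a bounded feature vector. It has $k=1$, $B=\max(1,3R)$ and $\tau=2R/\sqrt d$. With dependent coordinates, $\log r^*$ can have variance of order one however large $d$ is.

The values $k,B,K,\tau$ are known. The constants $C$, and those in $O(\cdot)$, depend only on $k,B,K$. Exponents $c>0$ depend only on $k$. For $\delta\in(0,1/2]$ put
$$\varepsilon=\sqrt{\log(2d/\delta)/n}.$$

## 3 PROPOSED METHODS

We use the following form of inverse probability weighting. Weighting term by term also appears in the work on completely random missingness cited above.

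**Lemma 1.** *If $|F|_1<\infty$, then $\mathbb E[F(X^\omega)\mid Z^\omega]=F^{\pi^\omega}(Z^\omega)$.*

*Proof.* Given $Z^\omega$, a support $S$ is fully observed with probability $\pi_S^\omega(Z^\omega)$. ∎

The method has two stages. The first learns a score that is accurate on incomplete class-0 records. The second transfers that score to complete points.

### 3.1 M-KLIEP with Free Weights

The true ratio satisfies $\mathbb E_1F(Z)=\mathbb E_0[e^{g^*}F(Z)]$ for every $F$. We impose weighted versions of these equations and treat the weights as free parameters. Using the first batches, choose $(\hat g,\hat w^0,\hat w^1)\in\mathcal G\times\mathcal W^d\times\mathcal W^d$ to minimise, to within $1/n$,
$$\sup_{|F|_{2K}\le1}\Big|\hat{\mathbb E}_1F^{w^1}(X)-\hat{\mathbb E}_0(e^gF)^{w^0}(X)\Big|.\tag{1}$$
For measurability, the search may be restricted to a countable dense set of candidates.

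None of the three fitted objects need be close to its true value. One combination of them is reliable. Define the *masked score* $h$ and its conditional mean $\xi$ by
$$h=\hat g^{\,\hat w^0},\qquad \xi(z)=\mathbb E[h(X^0)\mid Z^0=z]=h^{\pi^0}(z).$$

**Proposition 2.** *We always have $\operatorname{Var}(h(X^0)\mid Z^0)\le C\tau$. With probability at least $1-\delta$,*
$$\mathbb E_0(\xi-g^*)^2\le C(\tau+\sqrt\varepsilon).$$

The proof is in Appendix A.1.

### 3.2 From Incomplete Records to Complete Points

We cannot evaluate $\xi$, because it involves $\pi^0$. For the same reason, we cannot mask a test point and then apply $h$. We give two estimators of $\xi$ that use the second class-0 batch. Put $B'=K^kB$.

The first, $\hat\xi_a$, is a minimax rule. Round the records and the test point to a grid, whose mesh is specified in Appendix A.3. Among all maps from the rounded inputs to $[-B',B']$, take one minimising
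$$\sup_{P_0,\pi^0}\mathbb E|\hat\xi(Z^0)-h^{\pi^0}(Z^0)|.$$
This is a finite-dimensional convex problem, although a very large one.

The second, $\hat\xi_b$, is a histogram rule.

> **Algorithm 1.** Let $m$ be the largest positive integer with $(Km)^{km}\le\sqrt n$, or $1$ if there is none.
>
> 1. Assign each coordinate independently and uniformly to one of two groups. For $l=1,2$, let $h_l$ consist of the terms of $h$ supported in group $l$, each multiplied by $2^{|S|}$, where $S$ is its support.
> 2. Draw $m$ terms of $h_1$ independently, with probabilities proportional to their weights. Let $A$ be the union of their supports.
> 3. Partition $[0,1]^A$ into cubes of side $1/m$.
> 4. For a test point $z$, average $h_2(X)$ over the records for which $X_A$ is complete and lies in the cube containing $z_A$. Return $0$ if there are none.

**Proposition 3.** *Let $h$ be a fixed series with supports of size at most $k$, with $|h|_1\le B'$ and $\max_jI_{j,1}(h)\le B'\tau$. For every $P_0$ and every admissible $\pi^0$:*

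*(a) $\mathbb E|\hat\xi_a(Z^0)-h^{\pi^0}(Z^0)|\le C(\tau+1/n)^c$;*

*(b) $\mathbb E(\hat\xi_b(Z^0)-h^{\pi^0}(Z^0))^2\le C(\tau+\log\log n/\log n)$ for $n\ge16$.*

The proofs are in Appendices A.2 and A.3. To obtain high confidence, split the second batch into $2\lceil12\log(2/\delta)\rceil+1$ equal parts. Compute $\hat\xi_a$ on each part and let $\hat\xi$ be the pointwise median.

**Theorem 4.** *For every member of $\mathcal M$, with probability at least $1-\delta$, the estimator $\hat r=e^{\hat\xi}$ satisfies*
$$\mathcal E(\hat r)\le C\Big(\tau+\frac{\log(2d/\delta)}{n}\Big)^{c}.$$

In the log-linear example of Section 2.4, the error tends to zero whenever $d\to\infty$ and $n/\log d\to\infty$. The next result determines the error that remains with unlimited data.

**Theorem 5.** *For $n\ge16$,*
$$\sup_{\mathcal M}\mathbb E\,\mathcal E(e^{\hat\xi_b})\le C\Big\{\tau+\Big(\frac{\log 2d}{n}\Big)^{1/4}+\frac{\log\log n}{\log n}\Big\}.$$
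*Conversely, suppose $B,K\ge20$ and $d\ge1/\tau$. Then, for every $n$ and every estimator,*
$$\sup_{\mathcal M}\mathbb E\,\mathcal E(\hat r)\ge\tau/18.$$
*The lower bound holds even when the coordinates are independent in both classes.*

Both theorems are proved in Appendix A.4. The second stage produces a function outside the log-linear model, and this cannot be avoided.

**Theorem 6.** *Let $B,K\ge20$ and $\tau\ge18/d$. For every $k'$ there are $c'>0$ and $d'$ with the following property. If $d\ge d'$ and $\log\hat r$ is always a sum of functions of at most $k'$ coordinates, then*
$$\sup_{\mathcal M}\mathbb E\,\mathcal E(\hat r)\ge c'\qquad\text{for every }n.$$

This covers log-linear KLIEP and logistic regression with features of bounded order, after any imputation or reweighting. The proof is in Appendix A.5.

### 3.3 Extension to Influential Coordinates

The lower bound in Theorem 5 comes from confusing a real effect with a difference between the mechanisms. Where the mechanisms agree, the influence bound can be dropped.

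**Theorem 7.** *Let $k=1$. Suppose $\varphi_j^0=\varphi_j^1$ for all $j$ in a known set $H$, these functions still being unknown. Require $I_{j,1}(g^*)\le\tau$ only for $j\notin H$. Then there is an estimator satisfying the bound of Theorem 4, with a smaller $c$. If $H=[d]$, the bound holds with $\tau=0$.*

The proof is in Appendix A.6.

### 3.4 NP Classification with Unknown Missingness

Return to the model $\mathcal M$. A randomised classifier is a function $\chi:[0,1]^d\to[0,1]$. Its Type I error is $\mathbb E_0\chi(Z)$ and its power is $\mathbb E_1\chi(Z)$.

We have no complete points on which to calibrate $\hat\xi$, so we calibrate the masked score instead. Appendix A.4 gives a number $\zeta=C(\tau+\varepsilon^2)^c$ such that, with probability at least $1-\delta$,
$$\mathbb E_0|\hat\xi(Z)-g^*(Z)|\le\zeta,\qquad \mathbb E_0|\hat\xi(Z)-h(X)|\le\zeta.\tag{2}$$

> **Algorithm 2.** Let $\alpha\in(0,1)$, $\kappa=\sqrt\zeta+\varepsilon$ and $R_t(x)=\min\{1,(x-t)_+/\sqrt\zeta\}$.
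>
> 1. If $\alpha\le\kappa$, return $\hat\chi=0$.
> 2. On the third class-0 batch, solve $\hat{\mathbb E}_0R_{\hat t}(h(X))=\alpha-\kappa$ for $\hat t$.
> 3. Return $\hat\chi(z)=R_{\hat t}(\hat\xi(z))$.

**Theorem 8.** *For every member of $\mathcal M$, with probability at least $1-2\delta$,*
$$\mathbb E_0\hat\chi\le\alpha,\qquad \mathbb E_1\hat\chi\ge\sup_{\chi:\,\mathbb E_0\chi\le\alpha}\mathbb E_1\chi-C\kappa .$$

The proof is in Appendix A.7.

## 4 A SYNTHETIC EXAMPLE

The following family has an unidentifiable coefficient vector and a learnable ratio. Let $d\ge6$ and $p\in[1/3,2/3]$, and write $y_j=2z_j-1$. Under $P_0$, let $y_j=UM_j$, where $U$ is a uniform sign and the $M_j$ are independent Bernoulli$(p)$ variables, independent of $U$. Put
$$r_p(z)=\frac1{N_d}\prod_{j=1}^d\Big(1+\frac{y_j}{pd}\Big),\qquad N_d=\frac{(1+1/d)^d+(1-1/d)^d}{2}\in[1,e].$$
Define the inverse observation probabilities by the following table, interpolating linearly.

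| | $y=-1$ | $y=0$ | $y=1$ |
|---|---|---|---|
| $1/\pi_j^0$ | $8p$ | $8(1-p)$ | $8p$ |
| $1/\pi_j^1$ | $8(p-1/d)$ | $8(1-p)$ | $8(p+1/d)$ |

Each function $\log(1+y_j/(pd))$ has norm at most $18/d$. The family therefore lies in $\mathcal M$ when $B,K\ge20$ and $\tau\ge18/d$.

In class 0, given $U$, each entry is recorded as $U$ or as $0$ with probability $1/8$ each. In class 1, the law of $U$ is proportional to $(1+U/d)^d$, and these two probabilities both become $1/\{8(1+U/d)\}$. In both classes the entries are independent given $U$. Hence **the law of the data does not depend on $p$**.

The coefficient of $y_j$ in $\log r_p$ is about $1/(pd)$, so it is unidentified up to a factor of two. Yet $\log r_p(Z)$ is close to $U-\log\cosh1$ for large $d$, whatever $p$ is. A complete point reveals $U$ through the sign of $\sum_jy_j$. Our two stages perform this kind of recovery for an arbitrary $P_0$.

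## 5 DISCUSSION & CONCLUSIONS

When a signal is spread over many coordinates, DRE and NP classification are possible without knowing either missingness mechanism and without restricting dependence. The unavoidable error in the log-ratio is of order $\tau$. Under naive Bayes the whole signal is of at most that order, whereas under dependence it can be of order one.

There are several limitations. The constants are large, and the exponent we prove in Theorem 4, $c=1/(108k+114)$, is very small. Theorem 5 reaches the sharp order $\tau$ only at a logarithmic rate, and we do not know whether $C\tau+C(\log d/n)^c$ is attainable. The model must be correctly specified, and the masks must be conditionally independent across coordinates. Finding a computationally efficient procedure is the main open problem.

## A ADDITIONAL PROOFS

All our scores are bounded by $C$, so we may assume $\varepsilon\le1$. From the definitions,
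$$|FG|_\lambda\le|F|_\lambda|G|_\lambda,\qquad I_{j,\lambda}(FG)\le I_{j,\lambda}(F)|G|_\lambda+|F|_\lambda I_{j,\lambda}(G),\qquad \sum_jI_{j,\lambda}(F)\le|F|_{2\lambda}.$$
If $\max_j\|v_j\|\le L$ with $L\ge1$, then $|F^v|_\lambda\le|F|_{L\lambda}$, and likewise for influences.

Call a series *tame* if $|F|_\lambda\le C_\lambda$ for every $\lambda\ge1$, where $C_\lambda$ depends only on $\lambda,k,B,K$. Call it *diffuse* if also $\max_jI_{j,\lambda}(F)\le C_\lambda\tau$. Both properties are preserved by a bounded number of sums, products and operations $F\mapsto F^v$ with $\max_j\|v_j\|\le C$. For $g\in\mathcal G$, the series $e^{\pm g}$ are diffuse, since
$$|e^{\pm g}|_\lambda\le e^{|g|_\lambda},\qquad I_{j,\lambda}(e^{\pm g})\le I_{j,\lambda}(g)e^{|g|_\lambda}.$$

### A.1 Proof of Proposition 2

Terms with disjoint supports are independent given $Z^0$. Hence
$$\operatorname{Var}(h(X^0)\mid Z^0)\le\sum_jI_{j,1}(h)^2\le C\tau.$$

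**Step 1: the population equations.** Fix $S\ne\emptyset$. The unit Lipschitz ball has a sup-norm $x$-net of size $e^{C/x}$. So the terms of weight at most one with support $S$ have an $x$-net of size $e^{C|S|^2/x}$. By Dudley's entropy bound and McDiarmid's inequality, their empirical means in one class are all within $C|S|\varepsilon$ of their expectations, except with probability $(\delta/4d)^{|S|}$.

Summing over $S$ and both classes, with probability at least $1-\delta$,
$$|(\hat{\mathbb E}_\omega-\mathbb E_\omega)F(X)|\le C\varepsilon|F|_2\qquad\text{for all series }F.$$
Work on this event. The population version of (1) vanishes at the truth, by Lemma 1. It is therefore $O(\varepsilon)$ at the fitted values. Write
$$g=\hat g,\qquad\rho_j=\hat w_j^0\pi_j^0,\qquad u_j=\hat w_j^1\pi_j^1/\rho_j.$$
The functions $\rho_j$, $u_j$ and their reciprocals have norm at most $K^4$. Substituting $F^{1/\rho}$ for $F$ gives, for tame $F$,
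$$\mathbb E_1F^u=\mathbb E_0\mathcal LF+O(\varepsilon),\qquad \mathcal LF:=(e^gF^{1/\rho})^\rho.\tag{3}$$
From now on, series are evaluated at the complete vector $Z$.

Write $e^g=\sum_if_i$ and $F=\sum_lf'_l$, with supports $S_i$ and $S'_l$. Then
$$\mathcal LF=\sum_{i,l}\rho_{S_i\setminus S'_l}f_if'_l.\tag{4}$$
Put $\psi=\mathcal L1=(e^g)^\rho$ and $\mu=\max_j\{\mathbb E_1(u_j-1)^2\}^{1/2}$.

**Step 2: a bound in terms of $\mu$.** Only pairs with intersecting supports contribute to $\mathcal LF-\psi F$. Thus, for tame $F$,
$$\sup|\mathcal LF-\psi F|\le2\sum_jI_{j,K^4}(e^g)I_{j,1}(F)=O(\tau).\tag{5}$$
For $v\in\{u,1/u\}$ we have $|v_S-1|\le C^{|S|}\sum_{j\in S}|u_j-1|$. Since $e^{-B}\le r^*\le e^B$, this gives
$$\mathbb E_\omega|F^v-F|=O(\mu).\tag{6}$$
Combining (3), (5) and (6),
$$\mathbb E_0[F(\psi-r^*)]=O(\tau+\varepsilon+\mu)\qquad\text{for tame }F.\tag{7}$$

**Step 3: bounding $\mu$.** Fix $j$. Let $\mathbf 1_j$ be the term with support $\{j\}$ and value $1$. By (4),
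$$\mathcal L\mathbf 1_j-\psi=\sum_{i:\,j\in S_i}(1-\rho_j)\rho_{S_i\setminus\{j\}}f_i=:\tau G,$$
where $G$ is tame. Let $\Delta=\psi e^{-g^*}-1$, which is diffuse. Let $\Delta'$ be $\Delta$ with all terms involving $j$ removed, so that $\sup|\Delta-\Delta'|=O(\tau)$.

Apply (3) to the single term $u_j-1$ with support $\{j\}$, and subtract $\mathbb E_1(u_j-1)$ from both sides. This gives
$$\begin{aligned}\mathbb E_1(u_j-1)^2&=\mathbb E_0[(u_j-1)(\psi+\tau G-r^*)]+O(\varepsilon)\\&=\mathbb E_1[(u_j-1)\Delta']+O(\tau\mu+\varepsilon).\end{aligned}\tag{8}$$
Now take $F=(\Delta')^{1/u}$, which is diffuse and does not involve $j$. Applying (3) to $\mathbf 1_jF$ and to $F$ yields
$$\mathbb E_1[(u_j-1)\Delta']=\mathbb E_0[\mathcal L(\mathbf 1_jF)-\mathcal LF]+O(\varepsilon).\tag{9}$$
By (4),
$$\mathcal L(\mathbf 1_jF)-\mathcal LF=\sum_{i:\,j\in S_i}\sum_l(1-\rho_j)\rho_{S_i\setminus(S'_l\cup\{j\})}f_if'_l.$$
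This differs from $\tau GF$ only through pairs with $S_i\cap S'_l\neq\emptyset$. Their total contribution is at most
$$\sum_{i:\,j\in S_i}C^{|S_i|}|f_i|\,|S_i|\max_{j'}I_{j',1}(F)=O(\tau^2).$$
Moreover, (6) and then (7) give
$$\mathbb E_0[GF]=\mathbb E_0[Ge^{-g^*}(\psi-r^*)]+O(\mu+\tau)=O(\mu+\tau+\varepsilon).$$
Substitute these bounds in (8) and (9) and maximise over $j$. We get $\mu^2\le C(\tau\mu+\tau^2+\varepsilon)$, so $\mu\le C(\tau+\sqrt\varepsilon)$.

**Step 4: conclusion.** Taking $F=\psi-e^{g^*}$ in (7) gives
$$\mathbb E_0(\psi-r^*)^2\le C(\tau+\sqrt\varepsilon).$$
We have $\xi=g^\rho$. In the expansion of $(g^s)^\rho-(g^\rho)^s$, only $s$-tuples containing two intersecting supports contribute. Their total is at most $s^2C^s\tau$. Dividing by $s!$ and summing gives
$$\sup|\psi-e^\xi|=O(\tau).\tag{10}$$
Since $\xi$ and $g^*$ are bounded, the result follows. ∎

### A.2 Proof of Proposition 3(b)

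Drop the class index and put $\xi=h^\pi$. For fixed $z$, the variable $h_l^\pi(z)$ has mean $\xi(z)$ over the random grouping. Its variance is $O(\tau)$, because terms with disjoint supports are retained independently. As in A.1, $Y=h_2(X)$ has variance $O(\tau)$ given $Z$ and the grouping.

We use Maurey's sampling argument (Pisier, 1981). Multiply each sampled term by $\pi_S$, normalise it to be unbiased for $h_1^\pi$, and average. The result is a function of $z_A$ with mean squared error $O(1/m)$, and it varies by $O(1/m)$ on each cube. Let $b(z)$ be its value at the centre of the cube containing $z_A$. Then
$$\mathbb E(\xi(Z)-b(Z))^2+\mathbb E(Y-b(Z))^2\le C(\tau+1/m).$$

Fix the grouping and the sampled terms. Given $Z$, the score $Y$ is independent of the masks on $A$. Conditioning on $X_A$ being complete therefore tilts the law of $(Z,Y)$ by $\pi_A(Z)$. Within a cube this factor varies by a ratio of at most $e^{kK}$, since $|A|\le km$ and each $\log\pi_j$ is $K$-Lipschitz.

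By Jensen's inequality, given that a cube $Q$ contains a usable record, its average has mean squared distance from $b$ at most $e^{kK}\mathbb E[(Y-b)^2\mid Z_A\in Q]$. The test cube contains no usable record with probability at most
$$\sum_QP(Z_A\in Q)\{1-K^{-km}P(Z_A\in Q)\}^n\le (Km)^{km}/n.$$
For $n\ge C$ this is at most $n^{-1/2}$, and $1/m\le C\log\log n/\log n$. For smaller $n$ the claim is trivial. ∎

### A.3 Proof of Proposition 3(a)

We first need a uniformity lemma. Its proof uses the effective dimension from kernel regression (Caponnetto and De Vito, 2007).

**Lemma 9.** *Let $q$ be a random sub-probability measure on $[0,1]^s$, where $s\le k$. Let $\mathcal V$ be a finite set of products $v=\prod_{j\le s}v_j$ with $v_j\in\mathcal W$. If $\mathbb E(q(v)-1)^2\le\lambda$ for every $v\in\mathcal V$, where $\lambda\in(0,1]$, then*
$$\mathbb E\max_{v\in\mathcal V}(q(v)-1)^2\le C\lambda^{1/(k+1)}.$$

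*Proof.* Let $\mathcal H$ have reproducing kernel $\mathsf k(y,y')=\prod_j(1+\min(y_j,y'_j))$. The squared univariate norm is $a(0)^2+\int(a')^2$, so $\|v\|_{\mathcal H}\le K^k$. In $\mathbb R\oplus\mathcal H$ put
$$x=\Big(-1,\int\mathsf k(y,\cdot)\,dq(y)\Big),\qquad\bar v=(1,v),\qquad\Gamma=\mathbb E[x\otimes x].$$
By Cauchy–Schwarz,
$$(q(v)-1)^2\le\langle\bar v,(\Gamma+\lambda)\bar v\rangle\langle x,(\Gamma+\lambda)^{-1}x\rangle\le C\lambda\langle x,(\Gamma+\lambda)^{-1}x\rangle.$$
The expected maximum is thus at most $C\sum_i\min(\lambda,\gamma_i)$, where $\gamma_1\ge\gamma_2\ge\cdots$ are the eigenvalues of $\Gamma$.

We have $\|\mathsf k(y,\cdot)-\mathsf k(y',\cdot)\|_{\mathcal H}^2\le C\|y-y'\|_\infty$. Rounding to the centres of cubes of side $1/R$ therefore puts $x$ within squared distance $C/R$ of a fixed subspace of dimension at most $R^k+1$. Hence
$$\sum_i\min(\lambda,\gamma_i)\le\lambda(R^k+1)+C/R.$$
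Take $R=\lceil\lambda^{-1/(k+1)}\rceil$. ∎

To prove the proposition, we approximate the joint law of the mechanism, a noisy version of the target, and a few test coordinates. In the approximating measure the first two are independent given the third, so knowing the mechanism does not help prediction.

**Step 1: reduction to a prior.** Drop the class index and put $\xi=h^\pi$. Set
$$m=\big\lfloor(\tau+2/n)^{-1/(54k+57)}\big\rfloor,\qquad D=m^{9(k+1)},\qquad M=mD^3,\qquad N=M+m.$$
We prove that the risk is $O(m^{-1/2})$. We may assume $m\ge8k$, since otherwise the proposition is trivial. Then
$$n\ge ND^3,\qquad N\sqrt\tau\le2m^{-1/2},\qquad k\tau N^2\le1/2.$$
A bar denotes rounding to a multiple of $1/D$, with $\varnothing$ left unchanged.

The rules in the definition of $\hat\xi_a$ form a compact convex set, on which each risk is continuous and convex. By the minimax theorem (Fan, 1953), the minimax risk equals the supremum of the Bayes risks over finitely supported priors. Fix such a prior on $(P,\pi)$. All probabilities below include this prior. We may use auxiliary randomness, because averaging over it cannot increase the loss. Let $(Z,X)$ be a fresh point and its masked record.

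**Step 2: sampling terms.** Write $h=B'\mathbb Ef$, where $f$ is a random term of weight at most one whose support contains any given coordinate with probability at most $\tau$. To do so, pick $f_i/|f_i|$ with probability $|f_i|/B'$, and otherwise pick the zero term with empty support.

Draw $N$ copies $f^{(1)},\dots,f^{(N)}$, with supports $A_1,\dots,A_N$. The supports are disjoint with probability at least $1-k\tau N^2\ge1/2$. Condition on this event. The draws remain exchangeable.

Fix a sup-norm $1/D$-net inside $\mathcal W$, of size at most $e^{CD}$. Let $W$ record net approximations $W_j$ to $1/\pi_j$, for all $j\in\bigcup_iA_i$. Let $\bar X_{\rm out}$ be $\bar X$ with those coordinates erased. Define
$$V=h(\bar X_{\rm out}),\qquad V'=\frac{B'}m\sum_{i=M+1}^N\frac{f^{(i)}(\bar Z)}{W_{A_i}(\bar Z)}.$$

Erasing changes $h$ by $O(N\tau)$, rounding changes it by $O(1/D)$, and $\operatorname{Var}(h(X)\mid Z,P,\pi)=O(\tau)$. Up to $O(1/D)$, the variable $V'$ is an average of $m$ bounded unbiased estimates of $\xi(Z)$. These are independent before conditioning on disjointness, and the conditioning at most doubles the expected error. Consequently
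$$\mathbb E|V-\xi(Z)|+\mathbb E|V'-\xi(Z)|\le Cm^{-1/2}.\tag{11}$$
Neither $V$ nor $V'$ is available to the estimator.

**Step 3: two information bounds.** Draw $t$ uniformly from $\{0,\dots,n-1\}$ and $L$ uniformly from $\{0,\dots,M-1\}$, independently. Let $\mathcal C$ consist of $t$, $L$, the sampled terms and the first $t$ rounded training records. For $M<i\le N$ put
$$U=(\bar X_{\rm out},\bar X_{A_1},\dots,\bar X_{A_L}),\qquad T_i=(\bar Z_{A_l})_{M<l<i}.$$
Write $\mathsf I$ for mutual information.

Given the terms, $W$ has entropy at most $CND$. The fresh record is exchangeable with the training records. The chain rule, used as in Yang and Barron (1999), gives
$$\mathsf I(W;\bar X\mid\mathcal C)\le CND/n\le CD^{-2}.\tag{12}$$

The second bound is a pinning argument (Montanari, 2008; Raghavendra and Tan, 2012). Fix $L=l-1$. Exchanging terms $l$ and $i$ preserves the joint law and leaves $W$, $U$ and $T_i$ unchanged. So the conditional information between $\bar X_{A_i}$ and $T_i$ equals that between $\bar X_{A_l}$ and $T_i$. By the chain rule, the latter quantities sum over $l\le M$ to at most the entropy of $T_i$ given the terms. Therefore
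$$\mathsf I(\bar X_{A_i};T_i\mid\mathcal C,W,U)\le km\log(D+1)/M\le CD^{-2}.\tag{13}$$
Since $(U,\bar X_{A_i})$ is a function of $(\mathcal C,\bar X)$, the two bounds imply
$$\mathsf I(W;U\mid\mathcal C)+\mathsf I(\bar X_{A_i};W,T_i\mid\mathcal C,U)\le CD^{-2}.\tag{14}$$

**Step 4: removing the masks.** For a complete grid vector $y$ on $A_i$, define
$$q_i(y)=\mathbb P(\bar X_{A_i}=y\mid\mathcal C,U),\qquad p_i(y)=\mathbb P(\bar Z_{A_i}=y\mid\mathcal C,W,U,T_i).$$
Given $(P,\pi,\mathcal C,Z)$, the masks on $A_i$ are independent of $(W,U,T_i)$. Hence
$$p_i(y)=\mathbb E\Big[\frac{\mathbb 1\{\bar X_{A_i}=y\}}{\pi_{A_i}(Z)}\,\Big|\,\mathcal C,W,U,T_i\Big].$$
On the event in the numerator, $1/\pi_{A_i}(Z)=W_{A_i}(y)+O(1/D)$. Pinsker's inequality and (14) now give
$$\mathbb E\sum_y|p_i(y)-W_{A_i}(y)q_i(y)|\le C/D.\tag{15}$$
In particular, $s_i(W,U)=\sum_yW_{A_i}(y)q_i(y)$ satisfies $\mathbb E|s_i-1|\le C/D$. It also lies in $[0,K^k]$.

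Let $Y=(\bar Z_{A_i})_{i>M}$. Given $\mathcal C$, let $Q$ be the law of $(W,U,Y)$. Define another law $Q^*$ as follows. The variables $W$ and $U$ are independent, with their marginals under $Q$. Given them, the blocks of $Y$ are independent with mass functions $W_{A_i}q_i/s_i$, chosen arbitrarily if $s_i=0$.

Replace the conditional laws one at a time using (15), and then the law of $(W,U)$ using (14). This gives
$$\mathbb E\|Q-Q^*\|_1\le Cm/D,\qquad\mathbb E\,\mathbb E_{Q^*}(s_i-1)^2\le C/D,\tag{16}$$
where the outer expectations are over $\mathcal C$.

**Step 5: removing the normalisers.** Put $\beta=m^{-3/2}$, so that $\beta^3=D^{-1/(2k+2)}$. Given $\mathcal C$, let $\mathcal A$ be the set of values of $W$ for which
$$\sum_UQ(U)(s_i(W,U)-1)^2\le D^{-1/2}\qquad\text{for every }i>M.$$
By (16) and Markov's inequality, $\mathbb P(W\notin\mathcal A)\le CmD^{-1/2}$.

Let $\mathcal B$ be the set of values of $U$ for which $|s_i(W,U)-1|\le\beta$ for every $i>M$ and every $W\in\mathcal A$. Lemma 9 with $\lambda=D^{-1/2}$, followed by Markov's inequality, gives
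$$\mathbb P(U\notin\mathcal B)\le Cm\beta^3/\beta^2=Cm\beta.$$

On $\mathcal A\times\mathcal B$ we have $\prod_is_i=1+O(m\beta)$. Therefore the measure
$$\nu(W,U,y)=\Big[\mathbb 1_{\mathcal A}(W)Q(W)\prod_{i>M}W_{A_i}(y_i)\Big]\Big[\mathbb 1_{\mathcal B}(U)Q(U)\prod_{i>M}q_i(y_i)\Big]\tag{17}$$
satisfies
$$\mathbb E\|Q-\nu\|_1\le Cm\beta=Cm^{-1/2}.\tag{18}$$

**Step 6: prediction.** Given $\mathcal C$, the variable $V$ is a function of $U$, and $V'$ is a function of $(W,Y)$. Let $a(y)$ be a median of $V$ under the weights in the second bracket of (17). Set $a(y)=0$ if these weights vanish. This rule uses only the prior, $\mathcal C$ and the rounded test point.

The first bracket of (17) does not involve $U$, and a median minimises absolute error. Summing over $(W,y)$ gives
$$\int|V-a(Y)|\,d\nu\le\int|V-V'|\,d\nu.$$
All these variables are bounded by $B'$. By (11) and (18), $\mathbb E|a(Y)-\xi(Z)|\le Cm^{-1/2}$. This holds for every finitely supported prior, which proves the proposition with $c=1/(108k+114)$. ∎

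### A.4 Proofs of Theorems 4 and 5

**Theorem 4.** Apply Proposition 2 at level $\delta/2$ and condition on the first batches. The score $h$ satisfies the assumptions of Proposition 3.

Let $b$ be the number of parts. We may assume $n\ge b$, since otherwise the bound is trivial. By Markov's inequality, each part gives an estimator with $L^1(P_0)$ error at most $C(\tau+b/n)^c$, with probability at least $0.9$. Call such a part good. By Hoeffding's inequality, at least $3b/4$ parts are good, except with probability $e^{-0.045b}\le\delta/2$.

At each $z$, at least $b/2$ of the estimates are as far from $\xi(z)$ as their median is. At least $b/4$ of these come from good parts. Hence
$$|\hat\xi(z)-\xi(z)|\le\frac4b\sum_{l\text{ good}}|\hat\xi_{a,l}(z)-\xi(z)|.$$
Integrating gives $\mathbb E_0|\hat\xi-\xi|\le C(\tau+\varepsilon^2)^c$. Together with Proposition 2 and $c\le1/8$, this proves (2). Since $\hat\xi$ and $g^*$ are bounded, it also proves Theorem 4. ∎

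**Theorem 5.** The upper bound follows from Proposition 2 with $\delta=1/n$ and Proposition 3(b).

For the lower bound, put $s=\lfloor1/\tau\rfloor$ and $a=\tau/3$. Under $P_0$, let $y_j=2z_j-1$ be independent uniform signs for $j\le s$. The remaining coordinates are zero and are never missing. For $\sigma\in\{-1,1\}$ take
$$g_\sigma=\sigma a\sum_{j\le s}y_j-s\log\cosh a,\qquad\pi_j^0=1,\qquad\pi_j^1=\frac1{2(1+\sigma y_j\tanh a)}.$$
Since $\|2z-1\|=3$, both choices lie in $\mathcal M$.

In class 1, the first $s$ recorded entries are independent. Each equals $-1$, $1$ or $\varnothing$ with probabilities $1/4$, $1/4$ and $1/2$. The data therefore have the same law for both signs. For any estimator, the average of the two risks is at least
$$\tfrac14\mathbb E_0(g_1-g_{-1})^2=a^2s\ge\tau/18.\qquad∎$$

### A.5 Proof of Theorem 6

Use the family of Section 4. For fixed data, $\Pi(p)=\mathbb E_0[U\log\hat r(Z)]$ is a polynomial in $p$ of degree at most $k'$. It vanishes at $p=0$, where $Z$ is constant. Because the law of the data does not depend on $p$, neither does the law of the polynomial $\Pi$. On the other hand,
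$$\mathbb E_0[U\log r_p(Z)]=dp\operatorname{artanh}\frac1{pd}=1+O(d^{-2}).$$
By Cauchy–Schwarz, $\mathcal E(\hat r)\ge(\Pi(p)-1-O(d^{-2}))^2$.

The constant function $1$ has positive distance in $L^2[1/3,2/3]$ from the span of $p,p^2,\dots,p^{k'}$. Averaging over $p$ uniformly in $[1/3,2/3]$ proves the claim for all sufficiently large $d$. ∎

### A.6 Proof of Theorem 7

Minimise (1) over the enlarged model, subject to $w_j^0=w_j^1$ for $j\in H$. In the notation of A.1, equation (3) still holds, and $u_j=1$ on $H$. Put
$$\vartheta=\tau+\sqrt\varepsilon,\qquad J=\{j:I_{j,1}(g)>\vartheta\}.$$
We may assume $\vartheta\le1$. Then $J\subseteq H$ and $|J|\le B/\vartheta$.

Write $g=g_0+\sum_jg_j(z_j)$, with $g_0$ constant, and put $b_j=1+\rho_j(e^{g_j}-1)$. For a term $f$ with support $S$, equation (4) becomes
$$\mathcal Lf=e^{g_0}f\prod_{i\in S}e^{g_i}\prod_{i\notin S}b_i.\tag{19}$$

Fix $j\in J$ and a tame series $G$ not involving $j$. Form $F$ by replacing each term $f$ of $G$, with support $S$, by
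$$e^{-g_0}f\prod_{i\in S}e^{-g_i}\prod_{i\notin S\cup\{j\}}\big\{1-\rho_i(1-e^{-g_i})\big\}.$$
Here the second summand in each brace is a term with support $\{i\}$. Its weight is $O(I_{i,1}(g))$, so $F$ is tame. By (19), $\mathcal LF=b_jG$ and $\mathcal L(\mathbf 1_jF)=e^{g_j}G$. Since $u_j=1$, subtracting the two instances of (3) gives
$$\mathbb E_0[(e^{g_j}-b_j)G]=O(\varepsilon).\tag{20}$$

Now replace $\rho_j$ by $1$ for each $j\in J$ in turn, leaving $u$ unchanged. Call the resulting vector $\rho'$ and the resulting operator $\mathcal L'$. For any tame $F$, each replacement changes the operator's value by $(e^{g_j}-b_j)G$, where $G$ is tame and does not involve $j$. By (20), equation (3) holds for $\mathcal L'$ with error $O((|J|+1)\varepsilon)=O(\vartheta)$.

Repeat A.1 with $\mathcal L'$ and $\psi'=\mathcal L'1$. Intersections inside $J$ contribute nothing to (5) or (10), because $\rho'_j=1$ there. Both bounds therefore hold with $\vartheta$ in place of $\tau$.

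For $j\notin H$, the influences of $j$ in $g$ and $g^*$ are at most $\tau$. Thus (8) and (9) hold with errors $O(\vartheta)$, and $\mathcal L'(\mathbf 1_jF)-\mathcal L'F=O(\tau)$. For $j\in H$ we have $u_j=1$. Hence $\mu^2=O(\vartheta)$, and Steps 2 and 4 of A.1 give
$$\mathbb E_0(g^{\rho'}-g^*)^2\le C\sqrt\vartheta.$$

Finally,
$$g^{\rho'}=g_0+\sum_{j\in J}g_j+\Big(\sum_{j\notin J}\hat w_j^0g_j\Big)^{\pi^0}.$$
The first two summands are known. The series in parentheses satisfies the assumptions of Proposition 3 with $\vartheta$ in place of $\tau$. Estimate the last summand by the median rule of A.4. ∎

### A.7 Proof of Theorem 8

If $\alpha\le\kappa$, every level-$\alpha$ classifier has power at most $e^B\kappa$, so the claim holds. Otherwise, work on the event (2).

The Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990) bounds the uniform error of an empirical distribution function by $\sqrt{\log(2/\delta)/(2n)}\le\varepsilon$, with probability at least $1-\delta$. Each $R_t$ is an average of threshold indicators. On this further event,
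$$\sup_t|(\hat{\mathbb E}_0-\mathbb E_0)R_t(h(X))|\le\varepsilon.$$
Since $R_t$ is $\zeta^{-1/2}$-Lipschitz, (2) gives
$$\alpha-2\kappa\le\mathbb E_0\hat\chi\le\alpha.$$

We have $|\hat t|\le C$, because $h$ is bounded, $\zeta<1$ and $0<\alpha-\kappa<1$. For any $\chi$ of level $\alpha$,
$$\mathbb E_1(\chi-\hat\chi)\le\mathbb E_0|r^*-e^{\hat\xi}|+\mathbb E_0\big[(\chi-\hat\chi)(e^{\hat\xi}-e^{\hat t})\big]+e^{\hat t}\,\mathbb E_0(\chi-\hat\chi).$$
The first term is $O(\zeta)$, and the third is at most $C\kappa$. The integrand in the second term is nonpositive unless $\hat t\le\hat\xi\le\hat t+\sqrt\zeta$, where it is $O(\sqrt\zeta)$. The sum is at most $C\kappa$. ∎
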